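\documentclass[preprint,amsmath,amssymb,aps,pre]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{How many pulses determine an analytic oscillator?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much of an oscillator is fixed by its multi-pulse phase response
curves (PRCs). The oscillator is a real-analytic system of dimension $N$ with an
exponentially stable cycle, pulses of adjustable strength act by the flow of an
analytic vector field, and only the final phase is measured. Competing models are
analytic and of dimension at most $N$. We find three sharp pulse counts.
(i) Two pulses determine the oscillator up to a change of variables under two
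explicit conditions, which are also necessary if the stimulus field has no zero
on the cycle. One pulse never suffices.
(ii) Under these conditions, inexact $k$-pulse data with bounded delays predict
longer trains with H\"older accuracy, among models obeying fixed analytic bounds,
if and only if $k>N/2$.
(iii) Without the conditions, $N$ pulses determine the PRCs of all trains, while
$N-1$ pulses in general do not.
We prove the two conditions for every exponentially stable cycle of the
three-variable Wang--Buzs\'aki and Hodgkin--Huxley neurons with voltage pulses.
\end{abstract}

\maketitle

\section{Introduction}

The phase response curve (PRC) is often the most accessible dynamical property of
an oscillator~\cite{Winfree,Kuramoto}. To measure it one only has to apply a
pulse and time the later cycles. However, very different systems can share a PRC.
Krishnan, Bazhenov and Pikovsky~\cite{KBP} showed that the response to two pulses
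contains more: its deviation from superposition reflects the relaxation of the
hidden amplitudes. They proposed to use this deviation for verifying and
designing models, and in the theory of pulse-coupled networks. Both proposals
lead to the same question. If a model reproduces the response to two pulses, is
it the right model? If not, how many pulses are needed?

Later work on oscillators has been mainly perturbative or numerical. Klinshov
et al.~\cite{Klinshov} expressed the response of a planar oscillator to a train
through one- and two-pulse quantities, to second order in the pulse strength.
Isostable coordinates give systematic corrections to the phase model~\cite{WE},
and there are methods for fitting amplitude equations to recorded
signals~\cite{Wilson,Cestnik}. Exact results come from control theory.
Sussmann~\cite{Sussmann} proved that the responses to \emph{all} inputs determine
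a minimal analytic system. Sontag, Wang and Megretski~\cite{SWM} proved that
pulses of varying width, with the output recorded in time, identify generic
\emph{bilinear} systems, and they raised the problem for more general classes.
Other results bound the number of experiments for a model with finitely many
unknown parameters~\cite{Sontag,Boulle}, but not the number of pulses within an
experiment.

In this paper we answer the question for analytic oscillators with an
exponentially stable cycle and pulses of adjustable strength. Both the equations
and the action of the stimulus are unknown. Only a bound on the dimension is
imposed on a competing model: it may not exceed the true dimension $N$.
\begin{itemize}
\item \emph{Two} pulses determine the oscillator under two conditions, called (E)
and (D) below. If the stimulus field has no zero on the cycle, these conditions
are also necessary (Theorem~\ref{th:two}). Resonances between the Floquet
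multipliers are allowed. For additive pulses, a small random perturbation of a
finite-parameter family makes the conditions hold at all parameter values
(Theorem~\ref{th:typical}).
\item \emph{$\lfloor N/2\rfloor+1$} pulses are necessary and sufficient if, under
(E) and (D), the prediction error is to be bounded by a power of the measurement
error. Here the delays are bounded and the competitors obey fixed analytic bounds
(Theorem~\ref{th:stable}).
\item \emph{$N$} pulses determine the PRCs of all trains without either
condition, and this number cannot be lowered (Theorem~\ref{th:worst}).
\end{itemize}
We then verify (E) and (D), without numerics, for two of the three-variable
neuron models of Ref.~\cite{KBP}. For them two pulses give both uniqueness and a
power-law error bound (Theorem~\ref{th:neuron}).

\section{Phase dynamics and uniqueness for the two-pulse PRC}

\subsection{Definitions}

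An \emph{oscillator} $\Sigma=(f,g,\gamma)$ consists of real-analytic vector
fields $f,g$ on an open set $M\subset\R^N$, $N\ge2$, and a periodic orbit
$\gamma(\varphi)$ of $f$, parametrized by its phase. The period is
$T=2\pi/\omega$. The nontrivial Floquet multipliers $\mu_1,\dots,\mu_{N-1}$ have
modulus less than one, and $M$ is the basin of the cycle. We write $F^t$ for the
flow of $f$ and put $p=\gamma(0)$. The asymptotic phase $\Theta$ is analytic and
obeys $\Theta\circ F^t=\Theta+\omega t$~\cite{Guckenheimer,CFL}. Vector fields
act on functions by differentiation.

A pulse of strength $\e$ is the time-$\e$ map $K_\e$ of the stimulus field $g$. A
constant field $g=e\ne0$ gives the \emph{additive} pulses $x\mapsto x+\e e$. The
choice $g=f+e$ gives rectangular pulses of duration $\e$. The \emph{$k$-pulse
PRC} is
\begin{equation}
P_k(\varphi,\e_1,\tau_1,\dots,\tau_{k-1},\e_k)=
\Theta\bigl(K_{\e_k}F^{\tau_{k-1}}\cdots F^{\tau_1}K_{\e_1}\gamma(\varphi)\bigr).
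\label{eq:P}
\end{equation}
We take the real branch that equals $\varphi+\omega\sum\tau_i$ at zero strengths.
It is analytic for all $\varphi$, all $\tau_i\ge0$ and small $\e_i$, and equality
of PRCs always refers to this domain. The correction term of Ref.~\cite{KBP} is
\[
\Delta=P_2(\varphi,\e_1,\tau,\e_2)-P_1\bigl(P_1(\varphi,\e_1)+\omega\tau,\e_2\bigr).
\]

Primes refer to a second oscillator. We call $\Sigma$ and $\Sigma'$
\emph{equivalent} if an analytic diffeomorphism $\Psi$ between neighborhoods of
their cycles satisfies
\[
\Psi_*f=f',\qquad \Psi_*g=g',\qquad \Psi\circ\gamma=\gamma'.
\]

\subsection{The criterion}

Let $I$ be the isochron through $p$, and let $\Pi=F^T|_I$. Near $p$ we write
$(\theta,a)$ for the point $F^{\theta/\omega}(a)$, $a\in I$, so that
$f=\omega\partial_\theta$. For small $\e$, the equation
$P_1(\varphi,\e)+\omega\tau=0$ has a unique solution $\varphi(\e,\tau)$. The
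states on $I$ that one pulse can produce are
\begin{equation}
z(\e,\tau)=F^\tau K_\e\gamma(\varphi(\e,\tau)),\qquad
\Pi z(\e,\tau)=z(\e,\tau+T).
\label{eq:z}
\end{equation}
The map $z$ is analytic, and it tends to $p$ as $\e\to0$, uniformly in
$\tau\ge0$.

The last pulse of a train measures the Taylor coefficients of $\Theta\circ K_\e$
in $\e$, which are $Z_j/j!$ with
\[
Z_0=\Theta,\qquad Z_{j+1}=gZ_j .
\]
Put $Z=(Z_0,\dots,Z_{N-1})$ and $J=\det DZ$. The two conditions are as follows.
\begin{description}
\item[(E) Excitation] An analytic germ on $I$ at $p$ that vanishes at
$z(\e,\tau)$ for all small $\e$ and all $\tau\ge0$ is zero.
\item[(D) Detection] $J$ is not identically zero.
\end{description}

\begin{theorem}\label{th:two}
Let $\Sigma$ be an oscillator of dimension $N$.
\begin{enumerate}
\item[(a)] If (E) and (D) hold, then every oscillator of dimension $N'\le N$ with
$P_2'=P_2$ is equivalent to $\Sigma$. In particular, $N'=N$.
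\item[(b)] Suppose that $g$ has no zero on the cycle, or that $N=2$. If (E) or (D)
fails, then some inequivalent oscillator of dimension $N$ has $P_2'=P_2$.
\item[(c)] Some inequivalent oscillator of dimension $N$ always has $P_1'=P_1$.
\end{enumerate}
\end{theorem}

The bound on $N'$ is needed, since one can always append a decoupled decaying
variable. The next result shows how exceptional the failure of (E) or (D) is.

\begin{theorem}\label{th:typical}
Let $g=e\neq0$ be constant. Let $f_b$ be an analytic family of vector fields on
an open subset of $\R^N$, with $b$ in an open subset of $\R^l$. Let
$\eta(x)=\sum_\alpha\eta_\alpha x^\alpha$, where the $\eta_\alpha\in\R^N$ are
independent random vectors with densities, and $|\eta_\alpha|\le c/|\alpha|!$ for
some $c>0$. Almost surely, (E) and (D) hold for every $b$ and every exponentially
stable cycle of $f_b+\eta$.
\end{theorem}

We prove Theorem~\ref{th:two}(a) in the next two subsections. Parts (b) and (c)
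are proved in Appendix~\ref{ap:nec}, and Theorem~\ref{th:typical} in
Appendix~\ref{ap:typ}.

\subsection{States reached by one pulse}

The states \eqref{eq:z} depend on only two parameters, yet (E) can hold in any
dimension. To see why, suppose that $\Pi$ is diagonal and that the products
$\mu^\alpha$ are distinct. Then
$u(\Pi^m\zeta)=\sum_\alpha u_\alpha\zeta^\alpha(\mu^\alpha)^m$, so each Taylor
coefficient of $u$ is attached to its own exponential. This mechanism is known in
algebraic dynamics~\cite{ABR}. We need a version that allows resonances.

Complexify $I$ near $p$. The Poincar\'e--Dulac theorem (see
\cite[Theorem~4.5]{Morvan}) gives holomorphic coordinates $a$ in which $\Pi$ is a
polynomial map with triangular linear part, whose $i$th component contains only
monomials $a^\alpha$ with $\mu^\alpha=\mu_i$. Give $a_i$ the weight
$\lambda_i=-\ln|\mu_i|>0$, and let $\mathcal P_\lambda$ be the span of the
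monomials of weight $\lambda$. These spaces are finite-dimensional, and the
weights form a discrete set. The operator $\Pi^*u=u\circ\Pi$ preserves
$\mathcal P_\lambda$. Its eigenvalues there are numbers $\mu^\alpha$ of modulus
$e^{-\lambda}$. Every holomorphic germ is an absolutely convergent sum
$u=\sum u_\lambda$ with $u_\lambda\in\mathcal P_\lambda$. All of this, and the
next lemma, applies also to a product $\Pi\times\Pi'$.

The lemma is a version for single orbits of the known quasi-homogeneity of
analytic sets invariant under a contraction~\cite{Morvan}.

\begin{lemma}\label{lem:alg}
If a holomorphic germ $u$ vanishes at $\Pi^m\zeta$ for all large $m$, then
$u_\lambda(\zeta)=0$ for every $\lambda$.
\end{lemma}

\begin{proof}
For $v\in\mathcal P_\lambda$, the sequence $v(\Pi^m\zeta)$, $m\ge0$, obeys a
linear recurrence whose characteristic roots have modulus $e^{-\lambda}$. Hence
it is $O(e^{-\kappa m})$ for every $\kappa<\lambda$. It obeys such a bound with
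$\kappa>\lambda$ only if it is the zero sequence.

Suppose that $\lambda$ is the least weight for which $u_\lambda(\Pi^m\zeta)$ is
not the zero sequence. Let $\lambda^+$ be the next weight, and choose
$\vartheta<1$ with $\vartheta\lambda^+>\lambda$. The $i$th coordinate of
$\Pi^m\zeta$ is $o(e^{-\vartheta\lambda_im})$. By absolute convergence,
\[
\sum_{\kappa>\lambda}u_\kappa(\Pi^m\zeta)=O(e^{-\vartheta\lambda^+m}).
\]
For large $m$ the left side equals $-u_\lambda(\Pi^m\zeta)$, a contradiction.
\end{proof}

By \eqref{eq:z} and the lemma, (E) holds exactly when no nonzero
\emph{polynomial} in $a$ vanishes on $z$.

We also use Nagano's theorem~\cite{Nagano}. Given a Lie algebra of analytic
vector fields, through each point passes a connected local analytic submanifold,
the \emph{leaf}, whose tangent space at each of its points is spanned by the
values of the algebra.

\begin{lemma}\label{lem:open}
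Under (E), the leaf through $p$ of the Lie algebra generated by $f,g$ has
dimension $N$.
\end{lemma}

\begin{proof}
The leaf is tangent to $f$, so it is transverse to $I$. If its dimension were
smaller, it would meet $I$ in a proper submanifold, on which some nonzero
analytic germ $u$ vanishes. Then $u(z(\e,\tau))=0$ for small $\e,\tau$. By
analyticity this holds for all $\tau\ge0$, contrary to (E).
\end{proof}

\subsection{Proof of uniqueness}

Assume the hypotheses of Theorem~\ref{th:two}(a). As in realization
theory~\cite{Sussmann}, we work on $M\times M'$ with the fields $\hat f=(f,f')$
and $\hat g=(g,g')$. The main task is to show that a set built from one pulse
only is invariant under all further pulses.

\emph{Step 1: the data hold on an algebraic variety.}
From $P_2=P_2'$ we get $\omega=\omega'$ and $P_1=P_1'$, so both oscillators have
the same function $\varphi(\e,\tau)$. Differentiating $P_2=P_2'$ in the second
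strength gives
\begin{equation}
Z_j(\theta,z(\e,\tau))=Z_j'(\theta,z'(\e,\tau)),\qquad 0\le j\le N,
\label{eq:data}
\end{equation}
for small $\theta\ge0$, small $\e$ and all $\tau\ge0$.

Let $V\subset\C^{N-1}\times\C^{N'-1}$ be the Zariski closure of the pairs
$(z(\e,\tau),z'(\e,\tau))$ in Poincar\'e--Dulac coordinates. It contains the
origin. It is irreducible, because analytic functions of $(\e,\tau)$ form an
integral domain. Apply Lemma~\ref{lem:alg} to $\Pi\times\Pi'$ and the germ
$Z_j(\theta,a)-Z_j'(\theta,a')$. Each weighted component of this germ is a
polynomial vanishing on the pairs, and hence on $V$. Summing the components and
continuing in $\theta$, we obtain
\begin{equation}
Z_j(x)=Z_j'(x')\quad\text{on }W,\qquad 0\le j\le N,
\label{eq:W}
\end{equation}
where, for some small $\rho>0$,
\[
W=\{((\theta,a),(\theta,a')):\ \theta\in\C,\ (a,a')\in V,\ |\theta|,|a|,|a'|<\rho\}.
\]

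\emph{Step 2: the stimulus is tangent to $W$.}
By (E), the projection $V\to\C^{N-1}$ has Zariski-dense image. It is therefore a
submersion on a dense open set of smooth points of $V$. Call a smooth point of
$W$ \emph{regular} if the projection $(x,x')\mapsto x$ is a submersion there and
$J(x)\ne0$. By (D), regular points are dense in $W$.

At a regular point, $Z(x)$ has rank $N$ on $W$. By \eqref{eq:W}, so does
$Z'(x')$. Since $N'\le N$, it follows that $N'=N$, that $J'(x')\ne0$, and that
the projection $(x,x')\mapsto x'$ is a submersion too. Thus no nonzero polynomial
in $a'$ vanishes on $V$, and $\Sigma'$ satisfies (E).

Near a regular point, the $N$ equations $Z(x)=Z'(x')$ have independent
differentials and define a manifold of dimension $N$. This manifold contains $W$,
which has dimension at least $N$, so the two coincide locally. For $j<N$,
\[
\hat g\,(Z_j-Z_j')=Z_{j+1}-Z_{j+1}'=0\quad\text{on }W .
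\]
Hence $\hat g$ is tangent to $W$ at regular points. So is
$\hat f=\omega(\partial_\theta+\partial_{\theta'})$.

\emph{Step 3: a local change of variables.}
Any $N+1$ elements of the Lie algebra generated by $\hat f,\hat g$ are linearly
dependent at regular points. By continuity they are dependent at $(p,p')$. The
real leaf through $(p,p')$ thus has dimension at most $N$. By
Lemma~\ref{lem:open}, applied to both oscillators, its tangent space projects
onto each factor. The leaf is therefore locally the graph of an analytic
diffeomorphism $\Psi$, with $\Psi(p)=p'$, $\Psi_*f=f'$ and $\Psi_*g=g'$.

\emph{Step 4: continuation around the cycle.}
We have $\Psi z(\e,\tau)=z'(\e,\tau)$ for small $\e,\tau$, and hence for all
$\tau\ge0$. Consequently $\Theta'\circ\Psi$ vanishes on $z$. By (E) it vanishes
on $I$, so $\Psi$ maps $I$ to $I'$ near $p$. By \eqref{eq:z}, $\Psi\Pi=\Pi'\Psi$
on $z$, and again by (E) this holds on $I$. The formula
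$\Psi(F^ta)=F'^t\Psi(a)$ now extends $\Psi$ consistently to a neighborhood of the
cycle. The relation $\Psi_*g=g'$ persists by analyticity. This proves
Theorem~\ref{th:two}(a). \qed

Only weak pulses were used, but the conclusion covers strong forcing.

\begin{corollary}
In Theorem~\ref{th:two}(a), start both oscillators on their cycles at the same
phase. Drive them by $\dot x=f+u(t)g$ and $\dot x'=f'+u(t)g'$ with the same
locally integrable input. Their phases agree as long as both stay in their
basins.
\end{corollary}

\begin{proof}
Let $\Gamma$ be the set of pairs with $F'^tx'=\Psi(F^tx)$ for all large $t$. Near
any point of $M\times M'$, it is the preimage of the graph of $\Psi$ under one
map $F^t\times F'^t$. So $\Gamma$ is a closed analytic submanifold. It is
connected, because each of its points flows into that graph. The fields
$\hat f,\hat g$ are tangent to an open part of $\Gamma$, and hence to all of it.
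The driven pair remains in $\Gamma$, where $\Theta=\Theta'$.
\end{proof}

\subsection{Example: planar and Stuart--Landau oscillators}

Let $N=2$. If (E) fails, then $z\equiv p$, so pulses do not leave the cycle. If
(D) fails, then $Z_1$ is a function of $\Theta$ near the cycle. In either case
$\Delta\equiv0$. Conversely, in any dimension, $\Delta\equiv0$ and (E) give
$Z_1(\theta,a)=Z_1(\theta,0)$, so that (D) fails. Therefore \emph{a planar
oscillator is determined among planar oscillators by its two-pulse PRC if and
only if it violates superposition.}

Consider the Stuart--Landau model in polar coordinates,
\[
\dot R=\mu R(1-R^2),\qquad \dot\psi=1+\alpha-\alpha R^2,\qquad \mu>0,
\]
with pulses along $x=R\cos\psi$. Here $\Theta=\psi-(\alpha/\mu)\ln R$, and in
Cartesian coordinates
\[
J=-\Bigl(1+\frac{\alpha^2}{\mu^2}\Bigr)\frac{\sin\psi}{R^3}.
\]
Pulses leave the cycle, so both conditions hold. The same prefactor and sine
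appear in the leading term of $\Delta$ found in Ref.~\cite{KBP}.

\section{Longer pulse trains}

Two things can make longer trains necessary: failure of (E) or (D), and error in
the data. Both are governed by the dimension of the set that a train explores.
The following lemma is Krener's argument~\cite{Krener}, applied to two fields.

\begin{lemma}\label{lem:rank}
Let $f,g$ be analytic fields with $f(p)\ne0$, and let the leaf through $p$ have
dimension $r$. Let $\Phi_j(t_1,\dots,t_j)$ be the result of applying
$F^{t_1},K_{t_2},F^{t_3},\dots$ to $p$ in turn. Near $t=0$, the map $\Phi_j$ has
rank $\min(j,r)$ on a dense open set.
\end{lemma}

\begin{proof}
By analyticity, the maximal rank $r_j\le r$ is attained on a dense open set. We
have $r_1=1$ and $r_j\le r_{j+1}\le r_j+1$. Suppose $r_{j+1}=r_j$. Near a point
of maximal rank, $\Phi_j$ parametrizes a manifold $S$ of dimension $r_j$ in the
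leaf. The last field used in $\Phi_j$ is tangent to $S$. The other is tangent
too, since otherwise $\Phi_{j+1}$ would have larger rank at $t_{j+1}=0$. Then all
brackets are tangent to $S$, and $r_j=r$.
\end{proof}

\subsection{Arbitrary oscillators}

\begin{theorem}\label{th:worst}
If two oscillators of dimensions $N,N'$ have $P_k=P_k'$ with $2k\ge N+N'$, then
$P_m=P_m'$ for all $m$. For every $N\ge2$ there are two oscillators of dimension
$N$ with $P_{N-1}=P_{N-1}'$ and $P_N\ne P_N'$.
\end{theorem}

\begin{proof}
Since $k\ge2$, the frequencies agree. The leaf of $\hat f,\hat g$ through
$(p,p')$ has dimension at most $2k$. By Lemma~\ref{lem:rank}, with
$t_1=\varphi/\omega$, trains of $k$ pulses cover an open part of it. There
$\Theta=\Theta'$, so this equality holds on the whole leaf. Every train with
sufficiently small parameters stays in the leaf. Analyticity then gives
$P_m=P_m'$.

The example follows the idea of Moore's chain automata~\cite{Moore}. Put $n=N-1$.
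We use coordinates $(\theta,a)\in S^1\times\R^n$; this space embeds analytically
as an open subset of $\R^N$. Let the matrix $S_1$ have entries $1$ at $(i,i+1)$
and $(i+1,i)$ for odd $i<n$, and zeros elsewhere. Define $S_2$ in the same way
with even $i$. Set
\[
f=\partial_\theta+(S_1a-2a)\cdot\partial_a,\qquad
g=a_1\partial_\theta+(e_1+S_2a)\cdot\partial_a .
\]
The cycle $a=0$ is exponentially stable, and $\Theta=\theta$. The last row and
column vanish in $S_1$ if $n$ is odd, and in $S_2$ if $n$ is even. Obtain
$\Sigma'$ by putting $1$ in place $(n,n)$ of that matrix. The cycle remains
stable.

Count every pulse and every delay as one step. After step $j\le n$ the two states
agree and are supported on sites $1,\dots,j$. A difference first appears in step
$n+1$, at site $n$. After step $n+1+i$ it is supported on sites $\ge n-i$. It
reaches site $1$ in step $2n$. A pulse adds $\e a_1+\e^2/2$ to the phase, so the
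phases agree before step $2n+1$, which is pulse number $N$.

Now let all strengths and delays be nonzero. On the way out and on the way back,
each step multiplies the leading entry by a nonzero off-diagonal element of a
$2\times2$ matrix exponential. Step $n+1$ multiplies $a_n$ by different factors
in the two systems. Thus $a_1\ne a_1'$ before pulse $N$, and $P_N\ne P_N'$.
\end{proof}

\subsection{Data of finite accuracy}

An error estimate requires a priori bounds. Let $\mathcal C_B$ be the class of
oscillators of dimension at most $N$ and period at most $B$ for which $f'$, $g'$
and $\nabla\Theta'$ are defined, holomorphic and bounded by $B$ in the complex
$1/B$-neighborhood of the cycle. On the window
\[
0\le\varphi\le2\pi,\qquad |\e_i|\le\e_*,\qquad 0\le\tau_i\le\tau_*,
\]
put $\delta_k=\max|P_k-P_k'|$.

\begin{theorem}\label{th:stable}
Let $\Sigma$ have dimension $N$ and satisfy (E) and (D). Fix $k\ge1$, $m>N/2$ and
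$\tau_*>0$. Take $B$ sufficiently large, and then $\e_*>0$ sufficiently small.
\begin{enumerate}
\item[(a)] If $k>N/2$, there are $C,\beta>0$ such that
$\delta_m\le C\delta_k^{\beta}$ for all $\Sigma'\in\mathcal C_B$.
\item[(b)] If $k\le N/2$, no such estimate holds. More precisely, there are
$c,C>0$ such that, for every large integer $d$, some $\Sigma'\in\mathcal C_B$ has
\[
\delta_k\le\exp\bigl(-c\,d^{N/(2k-1)}\bigr),\qquad \delta_m\ge\exp(-Cd).
\]
\end{enumerate}
\end{theorem}

We choose $\e_*$ so that trains of up to $k+m$ pulses stay within $1/(2B)$ of the
cycle. Gronwall's inequality allows this uniformly in $\mathcal C_B$. The PRCs
are then holomorphic and uniformly bounded on fixed complex neighborhoods of the
windows. The states reached have uniformly bounded derivatives with respect to
the parameters.

We use the standard propagation of smallness (see, e.g., Ref.~\cite{Vessella}).
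Let $\Omega$ be a connected complex domain, $\mathcal K\subset\Omega$ a compact
set, and $\mathcal U$ a real ball of full dimension in $\Omega$. For every $j$
there are $C,\beta>0$ such that
\begin{equation}
\|u\|_{C^j(\mathcal K)}\le C\Bigl(\sup_{\mathcal U}|u|\Bigr)^\beta
\quad\text{whenever $u$ is holomorphic and $|u|\le1$ on $\Omega$.}
\label{eq:small}
\end{equation}

Let $\sigma_k(s)$ be the state just before pulse $k$. It depends on the $2k-1$
parameters $s=(\varphi,\e_1,\dots,\tau_{k-1})$. If $k>N/2$, then
Lemmas~\ref{lem:open} and~\ref{lem:rank} and analyticity show that $\sigma_k$ has
rank $N$ on a dense open set. By (D), the window then has an interior point $s_0$
with
\begin{equation}
\operatorname{rank}D\sigma_k(s_0)=N,\qquad J(\sigma_k(s_0))\ne0 .
\label{eq:s0}
\end{equation}

\begin{proof}[Proof of (a)]
Since $\delta_m$ is bounded, we may assume that $\delta_k$ is small. Write
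$\sigma=\sigma_k$, and let $\approx$ mean equality up to $C\delta_k^\beta$ with
uniform constants. Differentiating in the last strength and using
\eqref{eq:small}, we find
\begin{equation}
Z_j\circ\sigma\approx Z_j'\circ\sigma'\quad\text{in }C^1,\qquad 0\le j\le N .
\label{eq:approx}
\end{equation}
By \eqref{eq:s0}, $D(Z'\circ\sigma')(s_0)$ has a uniformly bounded right inverse.
As $D\sigma'$ is bounded, so does $DZ'$ at $\sigma'(s_0)$. Hence $N'=N$. By the
inverse function theorem, $Z$ and $Z'$ are coordinate charts on neighborhoods of
fixed size of $\sigma(s_0)$ and $\sigma'(s_0)$, with uniform bounds on
derivatives.

In these charts the phase is the first coordinate for both oscillators. The field
$g$ has components $Z_1,\dots,Z_N$. The field $f$ at $Z(\sigma(s))$ equals
$\partial_{\tau_{k-1}}(Z\circ\sigma)(s)$. The same holds with primes. Since
$Z\circ\sigma$ covers a ball about $Z(\sigma(s_0))$, \eqref{eq:approx} gives
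$f\approx f'$ and $g\approx g'$ in these charts, on a ball of fixed size.

Apply $k-1$ pulses with $s$ near $s_0$, followed by $m$ pulses whose strengths
and delays are so small that both states remain in this ball. Gronwall's
inequality gives $P_{k-1+m}\approx P'_{k-1+m}$ on a fixed open set of parameters.
By \eqref{eq:small} this holds on the whole window. Setting the first $k-1$
strengths and delays to zero gives $P_m\approx P_m'$.
\end{proof}

For part (b) we hide a deformation of the amplitudes where short trains barely
feel it. The dimension count is in the spirit of Mandache's instability
argument~\cite{Mandache}.

\begin{proof}[Proof of (b)]
Put $\nu=2k-1<N$. Cover the window of $\sigma_k$ by finitely many polydiscs with
real centers, whose doubles lie in its complex domain. Fix a complex ball
$\mathbb B$ containing the images of the doubles and a neighborhood of the cycle.
Requiring $q\circ\sigma_k$ to vanish to order $L$ at the centers imposes
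$O(L^\nu)$ linear conditions on a real polynomial $q$. The polynomials of degree
at most $d$ form a space of dimension at least $d^N/N!$. For
$L=\lfloor c\,d^{N/\nu}\rfloor$ with $c$ small, we can therefore find such a $q$
with $\max_{\mathbb B}|q|=1$. Schwarz's lemma gives
\begin{equation}
|q\circ\sigma_k|\le2^{-L}\quad\text{on the window.}
\label{eq:q}
\end{equation}
On the other hand, the Bernstein--Walsh inequality gives $\sup|q|\ge e^{-Cd}$ on
any fixed real ball, with $C$ depending on the ball.

Choose $s_0$ as in \eqref{eq:s0}, now for $\sigma_m$, and put
$x_0=\sigma_m(s_0)$. Fix a small neighborhood of $s_0$ whose image under
$\sigma_m$ lies compactly in a region where $Z$ is a chart. This image contains a
ball $U$ about $x_0$. Choose an analytic field $Y$ with $Y\Theta=0$ and
$Y(x_0)\ne0$; one of the fields
$(\partial_i\Theta)\partial_j-(\partial_j\Theta)\partial_i$ will do. Let $\ell$
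be an affine function with $\ell(x_0)=0$ and $(f\ell)(x_0)\ne0$. Put
$X=\ell qY$.

The field $X$ vanishes on a hyperplane transverse to $f$. Integrating
$\frac{d}{dt}(F^t)^*X=(F^t)^*[f,X]$ from this hyperplane bounds $|X|$ near $x_0$
by a constant times $\sup_U|[f,X]|$. Using a ball there on which $\ell Y$ is
bounded away from zero, we obtain
\begin{equation}
\sup_U|[f,X]|\ge e^{-C_0d}.
\label{eq:bracket}
\end{equation}
Let $\chi$ be the flow of $X$ for the time $t=e^{-2C_0d}$, and set
$\Sigma'=(f,\chi_*g,\gamma)$. For large $d$ this lies in $\mathcal C_B$. Since
$\chi$ preserves $\Theta$,
\[
K_\e'=\chi K_\e\chi^{-1},\qquad \Theta K_\e'=\Theta K_\e\chi^{-1},\qquad
Z_j'=Z_j\circ\chi^{-1}.
\]

In a $k$-pulse train, all states at the beginning or end of a pulse lie in the
image of $\sigma_k$, except for the final one. By \eqref{eq:q}, $\chi^{\pm1}$
moves these states by $O(2^{-L})$. At the final state, $\chi$ does not change the
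phase. Hence $\delta_k=O(2^{-L})$.

Now let $\approx$ mean equality up to $C\delta_m^\beta$. As in
\eqref{eq:approx}, $Z\circ\chi^{-1}\circ\sigma_m'\approx Z\circ\sigma_m$ in
$C^1$. Also $\chi^{-1}\sigma_m'\to\sigma_m$ as $d\to\infty$. We may thus invert
$Z$ and get $\sigma_m'\approx\chi\circ\sigma_m$ in $C^1$ on the chosen
neighborhood of $s_0$. Differentiation in the last delay gives
$f\circ\chi-D\chi\,f\approx0$ on $U$. But
\[
f\circ\chi-D\chi\,f=-t[f,X]+O(t^2).
\]
By \eqref{eq:bracket}, the supremum of its norm on $U$ is at least
$\frac12e^{-3C_0d}$ for large $d$. Therefore $\delta_m\ge e^{-Cd}$.
\end{proof}

\section{Neuron models}

The Wang--Buzs\'aki model~\cite{WB} and the Hodgkin--Huxley model~\cite{HH} with
instantaneous sodium activation were both studied in Ref.~\cite{KBP}. They have
the form
\begin{equation}
\begin{aligned}
\dot v&=I_0-g_L(v-E_L)-g_Kn^4(v-E_K)-g_{Na}m_\infty^3h\,(v-E_{Na}),\\
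\dot h&=\alpha_h(1-h)-\beta_hh,\qquad \dot n=\alpha_n(1-n)-\beta_nn,
\end{aligned}
\label{eq:neuron}
\end{equation}
where
\begin{gather*}
\alpha_h=c_1e^{-v/20},\quad \beta_h=\frac{c_2}{1+e^{-(v-v_h)/10}},\quad
\alpha_n=\frac{c_3(v-v_n)}{1-e^{-(v-v_n)/10}},\quad \beta_n=c_4e^{-v/80},\\
\frac1{m_\infty}=1+c_5e^{-v/18}\,\frac{1-e^{-(v-v_m)/10}}{v-v_m}.
\end{gather*}
A pulse shifts the voltage, so $g=\partial_v$.

\begin{theorem}\label{th:neuron}
Let $g_K,g_{Na},c_1,\dots,c_5>0$, and let the other parameters be arbitrary real
numbers. Every exponentially stable cycle of \eqref{eq:neuron} satisfies (E) and
(D). Hence its two-pulse PRC determines it, up to equivalence, among oscillators
of dimension at most three, and Theorem~\ref{th:stable}(a) holds with $k=2$.
\end{theorem}

\begin{proof}
Write $w=(h,n)$ and $f=(f^v,f^w)$. The rates are positive, so $0<h,n<1$ on the
cycle. For fixed $w$, the vector $f^w$ is meromorphic in $v$. The poles of
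$\beta_h$ have imaginary parts that are odd multiples of $10\pi$. Those of
$\alpha_n$ have imaginary parts that are nonzero even multiples. The residue of
$f^w$ is therefore a nonzero multiple of $\partial_h$ at the former poles, and of
$\partial_n$ at the latter.

Suppose that (E) fails. Then $F^\tau K_\e\gamma(\varphi)$ lies in the zero set of
a nonzero analytic function for small $\varphi,\e$ and small $\tau\ge0$. Its
Jacobian in $(\varphi,\e,\tau)$ thus vanishes identically. Write
$\gamma=(v(\varphi),w(\varphi))$. At $\tau=0$ we obtain
\[
\det\bigl(dw/d\varphi,\ f^w(v,w(\varphi))\bigr)=0
\]
for $v$ near $v(\varphi)$, and hence for all complex $v$. Taking residues gives
$dw/d\varphi\equiv0$. The cycle would lie on a line, which is impossible.

Condition (D) is proved in Appendix~\ref{ap:neuron}.
\end{proof}

In the simulations of Ref.~\cite{KBP}, the Wang--Buzs\'aki neuron followed
superposition closely. The theorem shows that its correction $\Delta$ is
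nevertheless not identically zero. Together with the period and the one-pulse
PRC, this correction encodes the entire model.

\section{Conclusion}

For analytic oscillators and competitors of no larger dimension, the diagnostic
proposed in Ref.~\cite{KBP} is complete under (E) and (D). A model with the
correct two-pulse PRC is then the correct model in other variables. Under these
conditions, two-pulse predictions are H\"older stable in dimensions two and
three. From dimension four on they are not, and each two further dimensions
require one more pulse. Degenerate oscillators can conceal a difference from
$N-1$ pulses, but no difference in phase response escapes $N$ pulses.

The proofs use analyticity and the freedom to vary the pulse strengths. We have
not estimated the constants in Theorem~\ref{th:stable}, and they may be poor when
amplitudes relax quickly. We also leave open the optimal error bound for
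$k\le N/2$, and the verification of (E) and (D) for the four-variable
Hodgkin--Huxley model.

\appendix

\section{Oscillators with the same PRC}
\label{ap:nec}

We keep $f$ and $\gamma$ and change $g$ near the cycle. The new oscillator is
defined on a small forward-invariant neighborhood of the cycle.

\begin{lemma}\label{lem:det}
There is an integer $j_0\geq1$ with the following property. If
$g'-g=O(|x-p|^{j_0})$ and $(f,g',\gamma)$ is equivalent to $(f,g,\gamma)$, then
$g'=g$.
\end{lemma}

\begin{proof}
An equivalence preserves the phase and commutes with the flow. It therefore has
the form $\Psi(\theta,a)=(\theta,Q(a))$ with $Q\Pi=\Pi Q$. Let $\pi_i$ be the
characteristic polynomial of $\Pi^*$ on $\mathcal P_{\lambda_i}$. The operator
$\pi_i(\Pi^*)$ annihilates $a_i$, and hence $Q_i=a_i\circ Q$. It is invertible on
every other $\mathcal P_\lambda$, so $Q_i\in\mathcal P_{\lambda_i}$. Thus $Q$
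lies in a fixed finite-dimensional space.

The Taylor coefficients at $p$ of $D\Psi\,g-g\circ\Psi$ are polynomials in $Q$.
By Hilbert's basis theorem, there is a $j_0$ such that all of them vanish
whenever those of order below $j_0$ do. Under the hypothesis,
\[
D\Psi\,g-g\circ\Psi=(g'-g)\circ\Psi=O(|x-p|^{j_0}).
\]
This expression is then zero, so $g'=g$.
\end{proof}

It remains to construct fields $g'\ne g$ with the required PRC and with
$g'-g=O(|x-p|^{j_0})$.

\emph{The case where (D) holds.}
Let $q\ge0$ be analytic near the cycle, zero on the cycle, and not identically
zero. Let $Y\not\equiv0$ be analytic with $Y\Theta=0$, and let $\chi_t$ be the
flow of $X=q^{j_0}Y$. If $X$ commuted with $g$, it would annihilate every $Z_j$,
contrary to (D). So $g'=(\chi_t)_*g\ne g$ for some small $t$, and
$g'-g=O(|x-p|^{2j_0-1})$. Moreover,
\[
K_\e'=\chi_tK_\e\chi_t^{-1},\qquad \Theta K_\e'=\Theta K_\e\chi_t^{-1},
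\]
and $\chi_t$ fixes the zeros of $q$. Taking for $q$ the squared distance to the
cycle gives $P_1'=P_1$.

Suppose in addition that (E) fails. By Lemma~\ref{lem:alg}, the elements of some
$\mathcal P_\lambda$ that vanish on $z$ form a nonzero space. It is invariant
under $\Pi^*$, so it contains an eigenvector $u$, and
$|u\circ\Pi|=e^{-\lambda}|u|$. Define
\[
q(x)=e^{2\lambda t/T}|u(F^tx)|^2,
\]
where $t$ is any large time with $F^tx\in I$. The value does not depend on this
choice. The function $q$ is analytic and not identically zero, and it vanishes at
all states $F^\tau K_\e\gamma(\varphi)$ with $\e$ small. With this $q$, the first
pulse produces the same state in both systems, and the second produces the same
phase. Thus $P_2'=P_2$.

\emph{The case where (D) fails.}
Let $r$ be maximal with $dZ_0\wedge\dots\wedge dZ_{r-1}\not\equiv0$, so that
$1\le r<N$. Near each point where this form is nonzero,
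\begin{equation}
Z_r=G(Z_0,\dots,Z_{r-1})
\label{eq:G}
\end{equation}
for an analytic function $G$. Applying $g$ repeatedly shows that every $Z_j$ is
locally a function of $Z_0,\dots,Z_{r-1}$. The signed $r\times r$ minors of a
suitable $r\times(r+1)$ submatrix of their Jacobian define an analytic field
$Y\not\equiv0$ on $M$ with $YZ_j=0$ for all $j$. For any analytic
$q\not\equiv0$, put
\[
g'=g+q\,|x-p|^{2j_0}Y .
\]
By induction $Z_j'=Z_j$, so $\Theta K_\e'=\Theta K_\e$. The choice $q=1$ gives
$P_1'=P_1$, which completes part (c). If $r=1$, as is forced for $N=2$, then
$\Theta K_\e$ is a function of $\Theta$ near the cycle, and $P_2'=P_2$ as well.

Finally, let $N\ge3$ and let $g$ have no zero on the cycle. It suffices to find
$q\not\equiv0$ that vanishes at $K_\e\gamma(\varphi)$ for small $\e$, because then
$K_\e'\gamma=K_\e\gamma$. Near $\gamma(\varphi_0)$ choose holomorphic coordinates
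$(v,w)$ with $g=\partial_v$. The image of the complex germ
$\varphi\mapsto w(\gamma(\varphi))$ is a point, or an irreducible analytic curve
that is smooth away from its base point. The cylinder over this image is an
analytic germ $S_{\varphi_0}$ of dimension at most two.

For real $\varphi$ near $\varphi_0$, the germ of this cylinder at
$\gamma(\varphi)$ is $S_\varphi$. The germs therefore glue to a closed analytic
subset of a complex neighborhood of the cycle. Compact subsets of $\R^N$ are
polynomially convex, so this neighborhood can be taken Stein and connected. By
Cartan's Theorem~A~\cite{GR}, a proper closed analytic subset of such a domain
lies in the zero set of a nonzero holomorphic function. The real or the imaginary
part of its restriction to $\R^N$ is the required $q$. This proves part (b). \qed

\section{Typical families}
\label{ap:typ}

We use a transversality argument. Call a semialgebraic set of $j$-jets of vector
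fields \emph{thin} if its codimension exceeds $N+l$. Almost surely, no jet of
$f_b+\eta$ lies in a given thin set, at any $(x,b)$. To see this, fix the
coefficients of $\eta$ of degree above $j$. The remaining coefficients are smooth
functions of $x$, $b$ and the $j$-jet of $f_b+\eta$ at $x$. The bad coefficients
thus form a smooth image of a set of smaller dimension, which has measure zero.
Fubini's theorem gives the claim. It now suffices to cover all failures by
countably many thin sets.

\emph{Failure of (D).}
Choose linear coordinates with $e=\partial_v$. Near some point, \eqref{eq:G}
reads
\[
\partial_v^r\Theta=G(\Theta,\dots,\partial_v^{r-1}\Theta),\qquad r\le N-1 .
\]
Repeated differentiation expresses the $(j+1)$-jet of $\Theta$ polynomially
through the $(j+1)$-jets of $G$ and of the $r$ Cauchy data on a hyperplane
$v=\mathrm{const}$. All these are functions of at most $N-1$ variables, so they
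contribute $O(j^{N-1})$ parameters. Given $\omega$ and the jet of $\Theta$, with
$d\Theta\ne0$, the equation $f\Theta=\omega$ imposes $\binom{N+j}{N}$ independent
affine conditions on the $j$-jet of $f$. This jet therefore lies in a
semialgebraic set of codimension at least $\binom{N+j}{N}-O(j^{N-1})$. The set is
thin for large $j$.

\emph{Failure of (E).}
For $x$ on the cycle, put $A_x(\tau)=DF^\tau(F^{-\tau}x)\,e$. The vector
$\partial_\e z(0,\tau)$ is the projection of $A_p(\tau)$ to $T_pI$ along $f(p)$.
If a nonzero germ vanishes on $z$, its lowest homogeneous part vanishes on this
vector. So some nonzero homogeneous polynomial $u$ on $\R^N$ vanishes on
$A_p(\tau)$, for all real $\tau$ by analyticity.

Take $u$ of least degree $d\ge1$. Then $\nabla u(A_p(\tau_0))\ne0$ for some
$\tau_0$. Put $x=F^{-\tau_0}p$ and $u_0=u\circ DF^{\tau_0}(x)$. We have
\[
u_0(A_x(\tau))\equiv0,\qquad \nabla u_0(e)\ne0,\qquad f(x)\neq0 .
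\]
The $i$th derivative of $A_x$ at zero is $(-\mathrm{ad}_f)^ie$, evaluated at $x$.
Differentiating the identity $i$ times therefore gives
\[
\nabla u_0(e)\cdot D^if(x)[f(x),\dots,f(x),e]=R_i,
\]
where $R_i$ is a polynomial in the coefficients of $u_0$ and the $(i-1)$-jet of
$f$. This is a nontrivial affine condition on $D^if(x)$. For fixed $u_0$, the
conditions with $i=1,\dots,j$ have codimension $j$. Letting $u_0$ vary leaves
codimension at least $j-\binom{N+d-1}{d}$. For each $d$, a large $j$ gives a thin
set. This proves Theorem~\ref{th:typical}. \qed

\section{Condition (D) for the neuron models}
\label{ap:neuron}

Write $f^v=I_0-g_L(v-E_L)+n^4Q(v)+hS(v)$, where
\[
Q=-g_K(v-E_K),\qquad S=-g_{Na}m_\infty^3(v-E_{Na}).
\]
The four rates $\alpha_h,\beta_h,\alpha_n,\beta_n$ are linearly independent, as
their poles and exponents show. Let $\mathcal G$ be their span. We need two facts
about $S$.

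(i) \emph{$S$ has a pole $v_*$ at which the four rates are holomorphic.}
The function $1/m_\infty$ is entire, nonconstant and of exponential type, and it
tends to $1$ as $v\to+\infty$. It is therefore not a polynomial times an
exponential. By Hadamard's theorem it has infinitely many zeros. It also tends to
$1$ along each vertical line, so each such line contains only finitely many of
them. Choose a zero whose real part differs from $v_h$, $v_n$ and $E_{Na}$.

(ii) \emph{If $QG_1+SG_2=0$ with $G_1,G_2\in\mathcal G$, then $G_1=G_2=0$.}
All these functions lie in $\C(v,t)$, where $t=e^{v/720}$ is transcendental over
$\C(v)$. The automorphism $t\mapsto e^{2\pi i/9}t$ fixes $Q$ and $\mathcal G$. It
multiplies the nonconstant function $1/m_\infty-1$ by $e^{-80\pi i/9}\ne1$, so it
does not fix $S$. Hence $S=-QG_1/G_2$ is impossible, and $G_2=0=G_1$.

Also $\partial_v\Theta\not\equiv0$. Otherwise $\nabla_w\Theta\cdot f^w=\omega$
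would hold for all $v$, and taking residues would give $\nabla_w\Theta=0$.

Suppose that (D) fails. Take the field $Y$ constructed after \eqref{eq:G}, and a
point $(v_0,w_0)$ near the cycle where it is nonzero. Put
\[
X=Y(v_0,w)=\xi(w)\partial_v+\eta(w)\partial_h+\zeta(w)\partial_n .
\]
Since $YZ_j=0$ for all $j$, Taylor expansion in $v-v_0$ gives $X\Theta=0$
locally. The pair $(\eta,\zeta)$ is not identically zero, because
$\partial_v\Theta\not\equiv0$. On a smaller open set, $X$ thus has first
integrals $y(w)$ and $u=v-U(w)$ with $dy\ne0$. We take $U=0$ if $\xi\equiv0$.
Then $\Theta$ is a function of $(u,y)$, and $\Theta_u\not\equiv0$. Applying $X$
to $f\Theta=\omega$ gives
\[
\Theta_u\,X(fu)+\Theta_y\,X(fy)=0 .
\]

Both $X(fu)$ and $X(fy)$ are meromorphic in $v$. If $\xi\not\equiv0$, the
singular part of $X(fu)$ at $v_*$ is that of $\xi h\,dS/dv+\eta S$, which is
nonzero. If $\xi\equiv0$, then $X(fu)=4n^3\zeta Q+\eta S\not\equiv0$. In both
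cases it follows that $X(fy)\not\equiv0$, and
\begin{equation}
\rho=\frac{X(fu)}{X(fy)}=-\frac{\Theta_y}{\Theta_u}
\quad\text{satisfies}\quad X\rho=0 .
\label{eq:rho}
\end{equation}
The last identity extends to all complex $v$.

Suppose $\xi\not\equiv0$. Since $X(fy)$ is holomorphic at $v_*$, for $w$ in an
open set we have $\rho=c(w)(v-v_*)^{-j}+\cdots$ with $j\ge1$ and $\xi c\ne0$.
Then $X\rho$ has the leading term $-j\xi c\,(v-v_*)^{-j-1}$, contrary to
\eqref{eq:rho}. Hence $\xi\equiv0$.

If $\zeta\equiv0$ we could take $y=n$, and if $\eta\equiv0$ we could take $y=h$.
Either choice gives $X(fy)\equiv0$, which has been excluded. So we may work where
$\eta\zeta\ne0$. There $Xy=0$ and $dy\neq0$ force $y_n=\partial y/\partial n\ne0$.
Rescale $X$ by a function of $w$ so that $X(n^4)=1$. Then $\rho=(Q+\eta S)/G$,
where
\[
G=X\bigl(y_h(1-h)\bigr)\alpha_h-X(y_hh)\beta_h
+X\bigl(y_n(1-n)\bigr)\alpha_n-X(y_nn)\beta_n\in\mathcal G .
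\]
At two points of one trajectory of $X$ in the $w$ plane, \eqref{eq:rho} gives
\[
Q\,(G_2-G_1)+S\,(\eta_1G_2-\eta_2G_1)=0 .
\]
By (ii), $G_1=G_2$. The four coefficients of $G$ are therefore constant along the
trajectory. Since $X(n^4)=1$, both $y_n$ and $ny_n$ are affine functions of $n^4$
along it. But an identity $n(b_0+b_1n^4)=b_2+b_3n^4$ on an interval forces
$b_0=b_1=0$. This gives $y_n=0$, a contradiction. Thus (D) holds. \qed

\end{document}
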